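\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,paralist}

\newcommand{\fo}{\mathrm{FO}^2}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\vfull}{V_{\mathit{full}}}
\newcommand{\vanc}{V_{\mathit{ancOf}}}
\newcommand{\vnoanc}{V_{\mathit{noAncOf}}}
\newcommand{\vnopar}{V_{\mathit{noParOf}}}
\newcommand{\ack}{\kw{ACKERMANN}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}

\title{Comparing Subtrees in Two-variable Logic on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of two-variable first-order logic $\fo$ over finite labelled ordered trees is known to be $\kw{EXPSPACE}$-complete. The small-model arguments for this logic and its fragments overwrite one subtree with another, and they rely on the logic being unable to compare subtrees. We ask what happens when it can. We add equality of labelled subtrees to the child, descendant, next-sibling and following-sibling relations, and show that satisfiability over finite unranked trees remains decidable, although it becomes $\ack$-hard. With respect to a ranked schema the problem is $\ack$-complete, even if descendant is the only navigational relation. Consequently the depth, the size and the number of distinct subtrees needed in a model have no primitive recursive bound. If the new predicate compares only the shapes of subtrees and ignores their labels, satisfiability is undecidable.
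\end{abstract}

\section{Introduction}

Two-variable logic is one of the few fragments of first-order logic that can be analysed over trees in elementary time. With all the usual navigational relations its satisfiability problem is $\kw{EXPSPACE}$-complete \cite{BBLW,CKM,journal}. Benaim, Benedikt, Lenhardt and Worrell \cite{BBLW} obtain this bound, and lower ones for fragments, by limiting three parameters of a model: its depth, its size, and its number of distinct subtrees. Their basic operation replaces a subtree by a copy of another one. For the descendant relation under a ranked schema, repeating it leaves exponentially many distinct subtrees, which gives a $\kw{NEXPTIME}$ bound.

This works because a sentence cannot notice that two subtrees have become equal. Yet equality of subtrees is a basic test on tree-structured data. It is the \texttt{deep-equal} function of XPath, and it is ordinary equality on terms. If we write it as $x\cong y$, then two variables suffice for keys and inclusion constraints whose values are whole subtrees:
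\[
\forall x\forall y\,(a(x)\wedge a(y)\wedge x\cong y\rightarrow x=y),\qquad
\forall x\,(b(x)\rightarrow\exists y\,(a(y)\wedge x\cong y)).
\]
Does $\fo$ on finite trees stay decidable when $\cong$ is added, and can the three parameters still be controlled? We show that:
\begin{compactitem}
\item satisfiability is decidable over unranked ordered trees, with all navigational relations present;
\item with respect to a ranked schema it is $\ack$-complete, already for the descendant relation, and none of the three parameters has a primitive recursive bound;
\item it is undecidable if subtrees are compared without their labels.
\end{compactitem}
Over unranked trees we also prove $\ack$-hardness, but no matching upper bound.

The third result rules out the usual first step in the analysis of $\fo$. Scott normal form introduces predicates that $\cong$ must ignore, and arbitrary predicates of that sort make the logic undecidable. We instead evaluate subformulas deterministically on a DAG that represents the tree. The main difficulty is then to keep different vertices of the DAG from representing the same subtree. Only so many subtrees can be built from a given stock of smaller ones, and a sentence may need all of them. For bounded rank we keep track of this supply with counters. For unbounded rank the supply is the counting function of a language of data words, and we do not try to compute it. We prove a compactness theorem instead: if duplicates can be confined to vertices of arbitrarily large outdegree, then they can be avoided altogether.

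\myparagraph{Related work}
Extensions of $\fo$ on trees by counting, by uninterpreted binary relations, or by modulo counting remain elementary \cite{BCK,BC}. We know of no earlier treatment of $\fo$ with subtree equality.

The closest results concern tree automata that compare subtrees, either between siblings \cite{BT,WL} or globally \cite{FTT,BCGJV}. Bargu\~n\'o et al.\ \cite{BCGJV} decide emptiness for ranked automata with both sorts of test. Their global constraints say that all pairs of subtrees in given states are equal, or that all are different. These cover keys, but there are no inclusion constraints. On unranked trees they treat global tests only, and leave the combination with sibling tests for further study. Our logic has inclusion constraints and unranked sibling tests, and it nests them freely. It lacks the nondeterministic states of those automata, and Section~\ref{sec:shape} shows that these cannot be added.

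On data trees the equivalence relation is arbitrary. There $\fo$ is decidable with the child and next-sibling relations \cite{BMSS}, and with full navigation it is equivalent to reachability in an extension of branching vector addition systems \cite{JSD}; see \cite{BLS} for the unextended systems. These results do not apply to $\cong$, since equivalence of two nodes is here determined by their labels and the equivalence of their children. We do use the theory of data \emph{words} \cite{BDMSS}. A connection between automata on DAGs and Petri nets appears in \cite{CDGLS}.

{\bf Organization:}
Section~\ref{sec:prelim} defines the logics and reduces satisfiability to a problem about DAGs. Section~\ref{sec:ranked} treats ranked schemas, Section~\ref{sec:all} unranked trees, and Section~\ref{sec:shape} equality of shapes. Section~\ref{sec:conc} concludes. Two lemmas are proved in the appendix.

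\section{Logics and Models}\label{sec:prelim}

Trees are finite, ordered and unranked. Each node has one letter from a finite alphabet $\Sigma$, which is part of the input. Trees with several predicates per node are covered by letting $\Sigma$ be the set of valuations.

As in \cite{BBLW}, the vocabulary $\vfull$ contains the letters, the relations $\kw{ParentOf}$ and $\kw{LeftSibOf}$ (immediate left sibling), and their irreflexive transitive closures $\kw{AncOf}$ and $\kw{LeftOf}$. The vocabularies $\vnoanc$ and $\vnopar$ omit $\kw{AncOf}$ and $\kw{ParentOf}$ respectively, and $\vanc$ has $\kw{AncOf}$ as its only binary relation. Equality of nodes is always available. We write $x\cong y$ if the subtrees at $x$ and $y$ are isomorphic as labelled ordered trees, and $x\simeq y$ if they are isomorphic once the labels are erased. The logics $\fo[V,\cong]$ and $\fo[V,\simeq]$ add these predicates to $\fo$ over $V$. A \emph{ranked schema} is a bottom-up automaton on trees of bounded outdegree.

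\myparagraph{Counters and data words}
A \emph{VASS} is a finite automaton with $\varepsilon$-transitions and counters over $\mathbb N$, to which each transition adds an integer vector. Accepting runs begin and end with all counters zero. A \emph{VASS with one zero test} may also have transitions that test one fixed counter $z$ for zero and change no counter. By adding states, we assume that all accepting runs share their first transition and their last transition, and that these read nothing, change no counter, and occur nowhere else in a run.

A \emph{data word} is a word with an equivalence relation $\sim$ on its positions. Formulas on data words may use the letters, order, successor and $\sim$. The class $\ack$ is taken with primitive recursive reductions \cite{Schmitz}. We use the following results.

\begin{proposition}\label{prop:known}
\begin{inparaenum}[(a)]
\item Nonemptiness of VASS is $\ack$-complete \cite{LS,CO,Leroux}.
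\item Nonemptiness of VASS with one zero test is decidable \cite{Reinhardt,Bonnet}.
\item From an $\fo$ sentence on data words one can compute a VASS that accepts exactly the letter sequences of its models \cite{BDMSS}.
\end{inparaenum}
\end{proposition}

\myparagraph{DAGs}
A \emph{row} is a finite sequence of objects, possibly empty and possibly with repetitions. Its \emph{support} is the set of its entries. A \emph{DAG} is a finite set of vertices, each having a letter and a row of vertices (its children), with no cycles. It is \emph{rooted} if exactly one vertex has no parent. A rooted DAG unfolds into a tree, whose \emph{nodes} are \emph{copies} of the vertices. We say that it satisfies a sentence if its unfolding does when $x\cong y$ is read as ``$x$ and $y$ are copies of the same vertex''.

Two distinct vertices are \emph{twins} if they have the same letter and the same row. In a DAG without twins, distinct vertices unfold to distinct trees, by induction on height. The above reading of $\cong$ is then the true one. Conversely, the distinct subtrees of any tree form a DAG without twins. So a sentence has a tree model if and only if some twin-free rooted DAG satisfies it.

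\myparagraph{Specifications}
If objects have colours from a finite set, we view a row as a data word. A position carries the colour of its entry, and $\sim$ relates positions with the same entry. A \emph{row formula} is an $\fo$ formula on these data words. Its truth is unaffected by injective colour-preserving renaming of the entries.

Let $M=\{0,1,2\}^d$, ordered coordinatewise, with addition truncated at $2$. A \emph{specification} consists of $d\ge1$, a finite set $C$ of colours, a set $\mathcal G\subseteq\{0,1,2\}^C$, and, for each $c\in C$:
\begin{compactitem}
\item a letter $\ell(c)$, a \emph{demand} $\dem(c)\in M$, and a row sentence $\gamma_c$;
\item row formulas that assign to each position of any row one \emph{$c$-weight} in $M$.
\end{compactitem}
Let $\wt_c(w,u)$ be the sum of the $c$-weights of the positions of $w$ that hold $u$. A vertex with colour $c$ and row $w$ is said to \emph{give} this weight to $u$. We write $\dem(u)$ for the demand of the colour of $u$. A \emph{solution} is a DAG with coloured vertices such that:
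\begin{compactitem}
\item[(S1)] each vertex of colour $c$ has letter $\ell(c)$ and a row satisfying $\gamma_c$;
\item[(S2)] the weights given to each vertex $u$ add up to $\dem(u)$;
\item[(S3)] the vector counting the vertices of each colour, truncated at $2$, is in $\mathcal G$.
\end{compactitem}

\begin{lemma}\label{lem:spec}
From a sentence $\varphi$ of $\fo[\vfull,\cong]$ one can compute, in primitive recursive time, a specification such that a DAG can be coloured to form a solution if and only if it is rooted and satisfies $\varphi$.
\end{lemma}

The proof is in the appendix. Roughly, the colour of a vertex records how many of its copies occur in each kind of context, and (S2) checks these numbers against those of the parents. It remains to decide whether a specification has a twin-free solution.

\section{Satisfiability with respect to a ranked schema}\label{sec:ranked}

\begin{theorem}\label{thm:ranked}
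Satisfiability of $\fo[\vfull,\cong]$ with respect to a ranked schema is $\ack$-complete. Hardness holds for $\fo[\vanc,\cong]$ and schemas of rank two.
\end{theorem}

\myparagraph{Upper bound}
Given $K\ge1$, call a row \emph{short} if its length is less than $K$, and \emph{long} otherwise. A vertex is short or long according to its row. A \emph{numbering} of a DAG lists its vertices as $1,2,\ldots$ with children before parents.

\begin{lemma}\label{lem:short}
From a specification and $K$ one can compute, in primitive recursive time, a VASS that is nonempty if and only if there is a twin-free solution all of whose vertices are short.
\end{lemma}

\begin{proof}
The VASS builds a solution from the leaves upwards. Each vertex is built as soon as its last child has been numbered, and then waits for its own number. The counters hold three sorts of tokens, with one counter for each possible description.
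\begin{compactitem}
\item A \emph{waiting token} $c$ stands for a vertex of colour $c$ that has no number yet. To \emph{build} a vertex is to create such a token.
\item A \emph{pool token} $(c,m)$ stands for a numbered vertex of colour $c$ that has been allotted weight $m$.
\item A \emph{set token} $((c_1,m_1),\ldots,(c_j,m_j))$, with $0\le j<K$, stands for a set of numbered vertices $u_1<\dots<u_j$ with colours $c_i$. We call $m_i\in M$ its \emph{debt} to $u_i$.
\end{compactitem}
Pool and set tokens are either \emph{awake} or \emph{asleep}, which doubles their counters. Any number of tokens may be woken between operations. A run performs \textsc{Start}, a sequence of \textsc{Number} operations, and \textsc{Finish}.

\smallskip
\textsc{Start.} Build some leaves that satisfy (S1) and have distinct letters. Create a set token for $\emptyset$.

\smallskip
\textsc{Number}$(c)$. Remove a waiting token $c$. Its vertex $u$ gets the next number. Set a register $R\in M$ in the finite control to $0$, and perform the following \emph{extension} any number of times.
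\begin{compactenum}
\item Remove an awake set token $((c_i,m_i))_{i\le j}$ with $j+1<K$. Let it stand for $S=\{u_1<\dots<u_j\}$, and put $u_{j+1}=u$.
\item Build a possibly empty set of short vertices that satisfy (S1), have support exactly $S\cup\{u\}$, and include no twins. Let $e_i$ be the total weight they give to $u_i$.
\item Choose $m'_i,m''_i$ with $m_i=e_i+m'_i+m''_i$ for $i\le j$, and any $m''_{j+1}$. Create sleeping tokens for $S$, with debts $m'_i$, and for $S\cup\{u\}$, with debts $m''_i$. Add $e_{j+1}+m''_{j+1}$ to $R$.
\end{compactenum}
Then create the pool token $(c,R)$. The choices in an extension are finitely many and depend only on $c$ and the description of the token, so they can be listed as transitions.

\smallskip
\textsc{Finish.} Check (S3), using truncated counts kept in the finite control. Discard pool tokens of the form $(c,\dem(c))$ and set tokens whose debts are all $0$.

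\smallskip
Consider an accepting run, and attach vertices to tokens as described, choosing arbitrarily among the tokens in a counter. Every vertex built is eventually numbered, later than its children. So we obtain a DAG satisfying (S1) and (S3).

By induction along the run, no set ever has two tokens. Indeed, if $u$ is the largest element of $S\cup\{u\}$, this set first gets a token while $u$ is being numbered, from the token for $S$. The latter then sleeps until the operation ends, so this happens at most once. All vertices with a given support are therefore built in one step, and there are no twins.

By backward induction along the run, the debt of a set token to $u_i$ equals the total weight given to $u_i$ by the vertices built later from that token or from tokens derived from it. Every vertex with child $u$ is built in an extension of some $S$ by $u$, or from the resulting token for $S\cup\{u\}$ and those derived from it. So the final value of $R$ is the total weight given to $u$, and \textsc{Finish} checks (S2).

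Conversely, take a numbered twin-free solution with only short vertices, and follow its numbering. Wake all tokens between operations, and extend every set token that is small enough, building exactly the vertices with the support in question. As the debt of the token for $S$ to $u_i$, take the weight given to $u_i$ by the short vertices whose support consists of $S$ and a nonempty set of vertices not yet numbered. This gives an accepting run. \qed
\end{proof}

Now take a sentence and a schema of rank $k$. Determinize the schema and add its states to the letters. This does not change $\cong$, because the state at a node is a function of the subtree there. An $\fo[\vfull]$ sentence can say that outdegrees are at most $k$ and that the states form an accepting run. Lemmas~\ref{lem:spec} and~\ref{lem:short}, with $K=k+1$, and Proposition~\ref{prop:known}(a) give the upper bound.

\myparagraph{Lower bound}
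We reduce from nonemptiness of a VASS in which each transition increments one counter, decrements one counter, or changes none. The leftmost branch of the tree, its \emph{spine}, will spell a run. Each increment will carry a copy of the subtree at the decrement that cancels it.

The letters are the transitions, $\kw{ptr}$ and $\kw{end}$. The schema is given by the following grammar, where $\tau$ is a transition from $p$ to $p'$. The start symbol is $T_p$ for the initial state $p$.
\[
\begin{array}{ll}
T_p\to\kw{end}&\text{if $p$ is final,}\\
T_p\to\tau(T_{p'},\kw{ptr}(D_j))\quad&\text{if $\tau$ increments counter $j$,}\\
T_p\to\tau(T_{p'})&\text{if $\tau$ is not an increment,}\\
D_j\to\tau(T_{p'})&\text{if $\tau$ decrements counter $j$.}
\end{array}
\]
Let $B(x)$ be $\exists y\,(\kw{AncOf}(y,x)\wedge\kw{ptr}(y))$. The spine is defined by $\neg B(x)\wedge\neg\kw{ptr}(x)$. Call $x$ a \emph{target} if $B(x)\wedge\neg\exists y\,(\kw{AncOf}(y,x)\wedge B(y))$. There is one target for each increment on the spine, namely the child of its $\kw{ptr}$ node. The sentence says that every target is $\cong$ to a decrement on the spine, that every decrement on the spine is $\cong$ to a target, and that no two distinct targets are $\cong$.

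Subtrees get strictly smaller down the spine. So in a model, $\cong$ gives a bijection from the increments on the spine to the decrements on the spine, and it takes each increment to a \emph{later} decrement of the same counter. Such a bijection exists exactly when the counters stay nonnegative and end at zero. Conversely, given an accepting run and such a bijection, we construct a model from the end of the run backwards. This proves Theorem~\ref{thm:ranked}.

\begin{corollary}
No primitive recursive function of the input size bounds the least depth, size, or number of distinct subtrees of a model, for satisfiable instances of $\fo[\vanc,\cong]$ with a schema of rank two.
\end{corollary}

\begin{proof}
The other two parameters are at least the depth. A bound on the depth of a binary model would let us decide satisfiability in primitive recursive time by exhaustive search. \qed
\end{proof}

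\section{Satisfiability over all trees}\label{sec:all}

\begin{theorem}\label{thm:all}
Satisfiability of $\fo[\vfull,\cong]$ over finite unranked trees is decidable. It is $\ack$-hard, already for $\fo[\vnoanc,\cong]$ and for $\fo[\vnopar,\cong]$.
\end{theorem}

Fix a specification. Call a solution \emph{$K$-faithful} if it has no twins with rows of length less than $K$. The theorem rests on the following compactness property.

\begin{lemma}\label{lem:compact}
If there is a $K$-faithful solution for every $K$, then there is a twin-free solution.
\end{lemma}

By Lemma~\ref{lem:history} below and Proposition~\ref{prop:known}(b), it is decidable for each $K$ whether a $K$-faithful solution exists. We can therefore search in parallel for a twin-free solution and for a $K$ that admits no $K$-faithful solution. By Lemma~\ref{lem:compact} exactly one search succeeds, and this decides satisfiability.

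\myparagraph{Long rows and histories}
A row $w$ is \emph{idle for $c$} if it satisfies $\gamma_c$ and $\dem(u)+\wt_c(w,u)=\dem(u)$ for every entry $u$. Let $I(w)$ be the set of colours for which $w$ is idle. The \emph{kind} of a vertex with letter $a$ and row $w$ is $(a,I(w))$. Twins have the same kind.

Fix $K$. A \emph{history} of a numbered solution is a word $c_1L_1c_2L_2\cdots$ in which $c_t$ is the colour of vertex $t$, and $L_t$ lists, in any order, the kinds of the long vertices whose largest child is $t$.

\begin{lemma}\label{lem:history}
Given $K$, one can compute a VASS with one zero test, $\mathcal V_K$, that accepts exactly the histories of numbered $K$-faithful solutions.
\end{lemma}

\begin{proof}
A row formula can say that the entry $u$ at position $x$ has $\wt_c(w,u)=m$. For each coordinate it need only test whether the $\sim$-class of $x$ contains a position of positive weight, a position of weight $2$, or two positions of positive weight. Hence, for $c\in C$ and $I\subseteq C$, a row sentence defines the long rows $w$ that satisfy $\gamma_c$ and have $I(w)=I$.

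The \emph{profile} of such a row lists the pairs (colour of $u$, $\wt_c(w,u)$) for the distinct entries $u$, in order of first occurrence. Annotate each first occurrence with its pair. The correctly annotated rows form an $\fo$-definable set of data words. Applying Proposition~\ref{prop:known}(c) and erasing everything but the annotations, we get a VASS $\mathcal P_{c,I}$ that accepts exactly the profiles.

Extend the VASS of Lemma~\ref{lem:short} with the counters of all the $\mathcal P_{c,I}$, and with a counter $z$ holding their sum. The operation \textsc{Number}$(c)$ now reads the letter $c$. It also flags the pool token that it creates, after removing the flag from the previous one. After each \textsc{Number} we allow any number of the following operations.

\smallskip
\textsc{Long}$(c,I)$. Read the letter $(\ell(c),I)$. Run $\mathcal P_{c,I}$ on a guessed input. For each input letter $(c',m)$, replace an awake pool token $(c',m_0)$ by a sleeping token $(c',m_0+m)$, keeping its flag if it has one. The flagged token must be among those replaced. In a final state of $\mathcal P_{c,I}$, test that $z=0$ and build a vertex of colour $c$.

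\smallskip
The zero tests ensure that each guessed input is a profile. The replaced tokens stand for distinct vertices, since each goes to sleep when used. Renaming the entries of a row with this profile to these vertices gives the row of the new vertex. It has the kind that was read, and its largest entry is the vertex numbered most recently. The argument of Lemma~\ref{lem:short} still applies to the short vertices, and a pool token now also accumulates the weights given by long ones. So an accepting run yields a $K$-faithful solution whose history is the word read. Conversely, given a history of such a solution, treat the short vertices as before and perform one \textsc{Long} for each letter of each $L_t$. \qed
\end{proof}

\myparagraph{Removing twins when there is room}
For a kind $\kappa=(a,I)$ and $n\in\mathbb N^C$, let the \emph{capacity} $\cp_\kappa(n)\in\mathbb N\cup\{\infty\}$ be the number of long rows $w$ with $I(w)=I$ over a set that has $n(c)$ objects of each colour $c$. For a prefix $p$ of a history, or for its vector of letter counts, $\cp_\kappa$ is evaluated at the counts of the colours. A history is \emph{within capacity} if $|p|_\kappa\le\cp_\kappa(p)$ for every prefix $p$ and kind $\kappa$, where $|p|_\kappa$ counts the occurrences of $\kappa$.

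\begin{lemma}\label{lem:repair}
There is a value $K_0$ of $K$ with the following property. If some $K_0$-faithful solution has a history within capacity, then there is a twin-free solution.
\end{lemma}

\begin{proof}
Call two rows satisfying $\gamma_c$ \emph{$c$-variants} if they have the same support and the same set $I(\cdot)$, and $\wt_c$ agrees on them for every entry. We first choose $K_0$ so that, for every $c$, each long row that satisfies $\gamma_c$ and has support $S$ has at least $2d|S|$ long $c$-variants.

At least $r=\lceil |S|/(|C||M|)\rceil$ entries of such a row agree in colour and weight. Permuting them gives $r!$ variants of the same length. This suffices whenever $|S|\ge s_0$, for a suitable constant $s_0$. For $|S|<s_0$ there are finitely many classes of variants up to renaming. Let $K_0\ge1$ exceed the length of every row in those classes that are finite. A long row with $|S|<s_0$ then lies in an infinite class, and so has infinitely many long variants.

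Now take a solution as in the statement. In the manner of \cite{BBLW}, we protect some witnesses. For each vertex $u$ select at most $2d$ parents, at most two per coordinate, whose weights to $u$ already add up to $\dem(u)$. Any other parent gives $u$ a weight $m$ with $\dem(u)+m=\dem(u)$, by (S2). Call a vertex \emph{protected} if it is selected for some child. An unprotected vertex then has a row that is idle for its own colour.

At most $2d|S|$ protected vertices have support $S$. We can therefore greedily replace the rows of the protected long vertices by long variants that are pairwise distinct.

Next treat the unprotected long vertices in increasing order of largest child. Suppose $v$ has kind $\kappa=(a,I)$ and largest child $t$. Give it a long row $w$ over $\{1,\ldots,t\}$ with $I(w)=I$ that is not used by a protected or previously treated vertex of kind $\kappa$. To see that one exists, let $p=c_1L_1\cdots c_tL_t$. Each vertex that excludes a candidate originally had its largest child at most $t$. So it is counted in $|p|_\kappa$, as is $v$ itself. Fewer than $|p|_\kappa\le\cp_\kappa(p)$ candidates are therefore excluded.

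Children still precede parents, and (S1) and (S3) still hold. The selected parents of $u$ give it the same weights as before, and adding any of the other weights leaves $\dem(u)$ unchanged. So (S2) holds. Short vertices are untouched, and long vertices of the same kind now have distinct rows. The result has no twins. \qed
\end{proof}

\myparagraph{Making room}
We obtain a history within capacity by pumping. The tool is the well-quasi-order on runs introduced by Jan\v car \cite{Jancar} and adapted to one zero test by Bonnet \cite{Bonnet}. We need a version with tags, which we prove in the appendix.

\begin{lemma}\label{lem:pump}
Take an infinite sequence of accepting runs of a VASS with one zero test, with each configuration of each run tagged by an element of a well-quasi-order. Then the sequence contains a run $\rho=\tau_0\tau_1\cdots\tau_m$ and a later run $\rho'=\tau_0g_1\tau_1\cdots g_m\tau_m$, where the $\tau_i$ are transitions and the $g_i$ are sequences of transitions, such that:
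\begin{compactenum}[(a)]
\item the tags just before and just after $\tau_i$ in $\rho$ are at most the corresponding tags in $\rho'$;
\item $\rho_N=\tau_0g_1^N\tau_1\cdots g_m^N\tau_m$ is an accepting run for every $N\ge1$.
\end{compactenum}
\end{lemma}

\begin{proof}[of Lemma~\ref{lem:compact}]
Throughout, ``long'', histories and capacities refer to $K_0$. For each $K\ge K_0$ take a numbered $K$-faithful solution. It is also $K_0$-faithful, so we can fix a history of it and an accepting run of $\mathcal V_{K_0}$ on that history. We will produce an accepting run whose input is within capacity. Lemmas~\ref{lem:history} and~\ref{lem:repair} then finish the proof.

Say that $\kappa$ \emph{fails} at the first prefix $p$, if there is one, with $|p|_\kappa>\cp_\kappa(p)$. Let $n^K_\kappa$ be the vector of colour counts of this prefix in the $K$th history. Two of the vertices counted by $|p|_\kappa$ must have the same row $w^K_\kappa$. They are twins, so this row has length at least $K$.

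Pass to an infinite subsequence in which the same kinds fail, and in which, for each failing $\kappa$, every coordinate of $n^K_\kappa$ is either constant, or positive and strictly increasing. Call colours of the second sort \emph{$\kappa$-growing}. We claim that for all but finitely many $K$,
\begin{equation}\label{eq:two}
w^K_\kappa\text{ has two distinct entries whose colours are $\kappa$-growing.}
\end{equation}
Otherwise infinitely many of these rows could be renamed into one set of objects with colour counts $n^{K_1}_\kappa$, where $K_1$ is the first index of the subsequence. Their lengths are unbounded, so $\cp_\kappa(n^{K_1}_\kappa)$ would be infinite, and $\kappa$ could not have failed there. Discard the finitely many exceptions.

Tag a configuration reached after reading $p$ with one value for each kind $\kappa$. Before $\kappa$ fails, the value is the \emph{slack} $s_\kappa(p)=\cp_\kappa(p)-|p|_\kappa\in\mathbb N\cup\{\infty\}$. From the failure onwards it is a symbol $\bot$ that is comparable only with itself. These tags are well-quasi-ordered. Let $\rho$, $\rho'$ and $\rho_N$ be given by Lemma~\ref{lem:pump}. If $\kappa$ fails in $\rho$ at transition $\tau_f$, then by (a) it fails in $\rho'$ at the corresponding $\tau_f$. We fix $\kappa$ and show that for large $N$ its slack is never negative along $\rho_N$.

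\smallskip
\emph{After $\tau_f$.} Let $n$ and $n'$ be the colour counts at the failure in $\rho$ and $\rho'$. After $\tau_f$ the colour counts in $\rho_N$ are at least $n+N(n'-n)$. This vector is at least $n'$, and its $\kappa$-growing coordinates are at least $N$. Let $w$ be the row that (\ref{eq:two}) provides for $\rho'$, and let its support have size $r$. Rename $w$ into the available objects, fixing all its entries except the two given by (\ref{eq:two}). Varying those two shows that the capacity is at least $(N-r)^2$ for $N\ge r$. But $\rho_N$ reads at most $N|\rho'|$ letters. So the slack is positive for large $N$.

\smallskip
\emph{Before $\tau_f$, or everywhere if $\kappa$ does not fail.} For nonnegative vectors $b,x,y$ we have
\begin{equation}\label{eq:super}
\cp_\kappa(b+x+y)+\cp_\kappa(b)\ \ge\ \cp_\kappa(b+x)+\cp_\kappa(b+y).
\end{equation}
Indeed, let $B,X,Y$ be disjoint sets with these colour counts. Rows over $B\cup X$ and rows over $B\cup Y$ are rows over $B\cup X\cup Y$, and the rows of both sorts are those over $B$.

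Since $\tau_0$ and $\tau_m$ read nothing, it suffices to consider a prefix of $\rho_N$ of the form $\tau_0g_1^N\cdots\tau_{i-1}g_i^{\,j}h$. Here $0\le j<N$, $h$ is a prefix of $g_i$, and $i\le f$ if $\kappa$ fails. Let $b$, $x$, $x'$ and $y$ be the vectors of letter counts of
\[
\tau_0\cdots\tau_{i-1},\qquad g_1\cdots g_{i-1},\qquad g_1\cdots g_{i-1}h,\qquad g_1\cdots g_i
\]
respectively. The prefix has letter counts $v=b+x'+(N-1-j)x+jy$. If $\cp_\kappa(v)$ is infinite there is nothing to prove. Otherwise, repeated use of (\ref{eq:super}) gives
\begin{align*}
s_\kappa(v)\ \ge\ s_\kappa(b+x')&+(N-1-j)\bigl(s_\kappa(b+x)-s_\kappa(b)\bigr)\\
&+j\,\bigl(s_\kappa(b+y)-s_\kappa(b)\bigr).
\end{align*}
Terms with coefficient $0$ are omitted here, and the others are finite because capacity is monotone. The first term is a slack of $\rho'$ before any failure of $\kappa$, so it is nonnegative. The value $s_\kappa(b)$ is the tag between $\tau_{i-1}$ and $\tau_i$ in $\rho$. The values $s_\kappa(b+x)$ and $s_\kappa(b+y)$ are the tags just after $\tau_{i-1}$ and just before $\tau_i$ in $\rho'$. By (a) both differences are nonnegative, so $s_\kappa(v)\ge0$.

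\smallskip
There are finitely many kinds, so one large $N$ serves for all of them. \qed
\end{proof}

\myparagraph{Lower bound}
With unbounded rank, the encoding of counters by data words in \cite{BDMSS} can be carried out among the children of the root. These are definable from either $\kw{ParentOf}$ or $\kw{AncOf}$. Using $\kw{LeftSibOf}$, require their letters to spell $\tau_1\#\tau_2\#\cdots\tau_n\#$ for a path of a VASS from its initial state to a final state. Regard each $\#$-child as performing the transition to its left. Require each incrementing $\#$-child to be $\cong$ to a later one that decrements the same counter, and each decrementing one to be $\cong$ to an incrementing one. Forbid $\cong$ between two distinct increments and between two distinct decrements. As before, a model gives an accepting run. A run gives a model if we use unary paths of different lengths as the subtrees of different matched pairs. This completes the proof of Theorem~\ref{thm:all}.

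\section{Satisfiability with equality of shapes}\label{sec:shape}

Under $\cong$, the copies of a subtree behave in boundedly many ways with respect to a given sentence. Under $\simeq$ they can all be labelled differently, and this lets a sentence count them exactly.

\begin{theorem}\label{thm:shape}
With respect to schemas of rank two, satisfiability is undecidable for $\fo$ sentences whose only binary relations are $=$ and $\simeq$. Satisfiability of $\fo[\vnoanc,\simeq]$ over all trees is also undecidable.
\end{theorem}

\begin{proof}
It is undecidable whether a system of equations of the forms $X=1$, $X+Y=Z$ and $XY=Z$ has a solution in positive integers \cite{Mat}. We multiply by repeating a subtree, following \cite[Theorem~4.2]{BCGJV}. The automata there have built-in arithmetic constraints, which we replace by the following device.

Let $o$ be an occurrence of a variable $X$ in the system. An \emph{$o$-rod} is a node labelled $X$ above a nonempty unary path that ends in a leaf. Exactly one node of the path is labelled $\bar o$, and the others are labelled $o$. A \emph{list} of trees $s_1,\ldots,s_n$ is the tree $\kw{cons}(s_1,\kw{cons}(\ldots,\kw{cons}(s_n,\kw{nil})))$, and a \emph{pair} is a list of length two. Each equation $e$, with occurrences $o_1,o_2,o_3$ from left to right, has a gadget.
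\begin{compactitem}
\item For $X=1$, it is a single $o_1$-rod.
\item For $X+Y=Z$, it is a list of pairs. Each pair has an $o_1$-rod or an $o_2$-rod followed by an $o_3$-rod, and both sorts of pair occur.
\item For $XY=Z$, it is a nonempty list of pairs, each having an $o_1$-rod and a \emph{block}. A block is a node labelled $e$ above a nonempty list of pairs $(s,s')$, where $s'$ is an $o_3$-rod. In the first block each $s$ is an $o_2$-rod. In the other blocks it is a unary path with a neutral label.
\end{compactitem}
The schema accepts the lists that consist of one gadget per equation. The sentence says:
\begin{compactenum}
\item nodes labelled by the same variable, or by the same equation, are $\simeq$;
\item every node labelled $o$ is $\simeq$ to a node labelled $\bar o$;
\item no two distinct nodes labelled $\bar o$ are $\simeq$.
\end{compactenum}

In a model, the paths in all rods for $X$ have the same number $n_X\ge1$ of nodes, by condition~1. Two nodes on these paths are $\simeq$ exactly when they have the same height. Every occurrence $o$ of $X$ has a rod, so by conditions 2 and~3 each of the $n_X$ heights carries $\bar o$ in exactly one $o$-rod. Thus there are exactly $n_X$ $o$-rods. The first two gadgets now enforce their equations. The third has $n_X$ blocks, of which the first contains $n_Y$ pairs. The shape of a list determines its length, so every block contains $n_Y$ pairs, and $n_Z=n_Xn_Y$. Conversely, a solution of the system gives a model with these numbers of rods and blocks, if the neutral paths are given the shape of the $o_2$-rods.

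For the second claim, write a run of the schema into the labels, which $\simeq$ ignores. The rank bound and the run can be checked in $\fo[\vnoanc]$. \qed
\end{proof}

Over a one-letter alphabet, $\cong$ and $\simeq$ coincide. Replacing the labels by quantified sets therefore shows that $\fo[\vfull,\cong]$ becomes undecidable when a prefix of existential set quantifiers is allowed.

\section{Conclusions}\label{sec:conc}

Two-variable logic on finite trees remains decidable when it can compare labelled subtrees, although it loses all primitive recursive bounds on its models. Decidability depends on the comparison seeing the labels. The table summarizes the results, with the first column taken from \cite{BBLW}.

\begin{center}\footnotesize
\begin{tabular}{|l|c|c|c|c|}
\hline
&$\fo[\vfull]$&$\fo[\vanc,\cong]$&$\fo[\vfull,\cong]$&$\fo[\vfull,\simeq]$\\
\hline
All trees&$\kw{EXPSPACE}$-&decidable&decidable,&undecidable\\
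&complete&&$\ack$-hard&\\
\hline
Ranked&$\kw{EXPSPACE}$-&$\ack$-&$\ack$-&undecidable\\
schema&complete&complete&complete&\\
\hline
\end{tabular}
\end{center}

We have not bounded the value of $K$ at which the search in Section~\ref{sec:all} stops, and we leave open whether the unranked problem is in $\ack$. We also leave open the exact complexity over unranked trees without sibling relations, and over ranked trees without the descendant relation.

\newpage
\section*{Proof of Lemma~\ref{lem:spec}}

The claim is that \emph{the rooted DAGs satisfying $\varphi$ are exactly the DAGs underlying the solutions of a specification computable from $\varphi$ in primitive recursive time.} In this proof, $x\cong y$ means that $x$ and $y$ are copies of the same vertex.

\myparagraph{Evaluators}
An \emph{evaluator} has a finite set of \emph{marks}, each with a letter, and a finite set $Q$ of \emph{states}. For each mark $a$ it has an initial state $\iota(a)$. For each $q\in Q$ it has row formulas, with the marks as colours, that assign one state $\delta_q(i)$ to each position $i$ of a row.

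A \emph{marking} of a rooted DAG gives each vertex a mark with the right letter. It determines a state for every node of the unfolding. The root gets $\iota(a)$, where $a$ is its mark, and the $i$th child of a node in state $q$ gets $\delta_q(i)$. The \emph{census} of a vertex is the vector in $\{0,1,2\}^Q$ that counts its copies in each state, truncated at $2$.

The evaluator also says which markings are \emph{legal}, by conditions of three sorts. For each mark, it gives a row sentence that vertices with that mark must satisfy. For each mark, it gives a set of permitted censuses. Finally, it restricts the truncated numbers of vertices with each mark.

An evaluator \emph{decides} $\psi(x)$ if every rooted DAG has a legal marking, and there is a set of states such that, under every legal marking, $\psi$ holds exactly at the nodes in those states. We construct an evaluator that decides all subformulas of $\varphi$ with at most one free variable, identifying formulas that differ by exchanging $x$ and $y$.

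Start with $\Sigma$ as both the marks and the states. Each later step adds components to marks and states. It keeps the old components and conditions, and it keeps the mark of a node recorded in its state. Boolean combinations need no work. So let $\psi(x)=\exists y\,\beta(x,y)$, where $\beta$ is a Boolean combination of binary atoms and formulas already decided. Call the present states \emph{old}.

Relative to $x$, a node $y$ is in one of ten positions. It is $x$ itself, the parent, a higher ancestor, a child, a deeper descendant, one of four sorts of sibling (left or right, adjacent or not), or else it is \emph{remote}. The position and the truth of $x\cong y$ determine all binary atoms. It is therefore enough to make the state of $x$ determine which triples
\[
(\text{position of }y,\ \text{truth of }x\cong y,\ \text{old state of }y)
\]
occur. By acyclicity, distinct copies of one vertex are siblings or remote from each other.

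\myparagraph{Step 1: names}
As is usual for data logics \cite{BDMSS,JSD}, we single out boundedly many equivalence classes. Take four \emph{names} for each old state. Add to each mark either a name or the value ``unnamed'', and require each name to be used by at most one vertex. Let $Q_1$ be the resulting set of states.

\myparagraph{Step 2: navigation}
Add to the mark of each vertex $v$ two sets $\kw{Ch}_v(q),\kw{Far}_v(q)\subseteq Q_1$ for every $q\in Q_1$. Require, for the row $u_1\cdots u_k$ of $v$, that
\[
\kw{Ch}_v(q)=\{\delta_q(i):i\le k\},\qquad
\kw{Far}_v(q)=\bigcup_{i\le k}\bigl(\kw{Ch}_{u_i}(\delta_q(i))\cup\kw{Far}_{u_i}(\delta_q(i))\bigr).
\]
These conditions are row sentences. By induction on height they can be met in exactly one way. For a copy of $v$ in state $q$, the two sets then consist of the $Q_1$-states of its children and of its deeper descendants.

Add the following to the state of a node $x$:
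\begin{compactitem}
\item the $Q_1$-state of its parent, and the set of $Q_1$-states of its higher ancestors;
\item for each sort of sibling and each truth value of $x\cong y$, the set of $Q_1$-states of such siblings $y$;
\item the set $\kw{Rem}(x)$ of $Q_1$-states of the nodes remote from $x$.
\end{compactitem}
At the root all of these are empty. At a child $x$ of $p$ they are given by row formulas that depend on the state of $p$. This is immediate for the first two items. For the third, the nodes remote from $x$ are the nodes remote from $p$, the siblings of $p$, and the proper descendants of the siblings of $x$. The states of the first two groups are recorded at $p$. Those of the last are read from the marks and $Q_1$-states of the siblings of $x$.

All triples whose position is not remote are now determined.

\myparagraph{Step 3: remote nodes with $x\not\cong y$}
For an old state $r$, an \emph{$r$-node} is a node in that old state. We require that every node with a remote $r$-node has a remote $r$-node whose vertex is named. This is a condition on $\kw{Rem}(x)$, so it can be imposed by excluding states from all censuses.

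The names can always be placed so that it holds. Say that $y$ is \emph{to the left of} $x$ if $y$ precedes $x$ in post-order and is not a descendant of $x$. In that case every node that precedes $y$ in post-order is also to the left of $x$. Let $y_1$ be the first $r$-node in post-order, and let $y_2$ be the first that is neither $y_1$ nor a sibling of $y_1$, where these exist. Suppose $x$ has a remote $r$-node $y$ to its left. Then $y_1$ is to the left of $x$, so it is either remote from $x$ or a sibling of $x$. In the second case $y$ is neither $y_1$ nor a sibling of $y_1$. So $y_2$ exists, lies to the left of $x$, and is not a sibling of $x$; that is, it is remote from $x$. Two more nodes serve symmetrically on the right. Give distinct names to the vertices of all these nodes.

Now $x$ has a remote $r$-node $y$ with $x\not\cong y$ if and only if it has a remote $r$-node whose name component differs from its own. The ``if'' direction is clear. For ``only if'', use the uniqueness of names when $x$ is named, and the requirement above when it is not. So the state of $x$ determines these triples.

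\myparagraph{Step 4: remote nodes with $x\cong y$}
Call a node \emph{leading} if none of its left siblings has both the same vertex and the same old state. By Step~2 this is determined by its state. Add to the mark of $v$ a number $k_v(r)\in\{0,1,2\}$ for each old state $r$. Require, as a condition on the census, that it be the truncated number of leading $r$-nodes among the copies of $v$. Thus $k_v(r)$ counts the sibling groups that contain a copy of $v$ in old state $r$, the root being a group by itself.

Copies of $v$ in different groups are remote from each other. So a copy $x$ of $v$ has a remote $r$-node $y\cong x$ exactly in two cases: when $k_v(r)=2$, and when $k_v(r)=1$ and the group of $x$ contains no copy of $v$ in old state $r$. The state of $x$ determines whether either case holds. The new evaluator therefore decides $\psi$.

\myparagraph{The specification}
Each quantifier causes an elementary increase in size, so the whole construction is primitive recursive. Once $\varphi$ is decided, exclude from all censuses the states in which it is false. A rooted DAG now has a legal marking if and only if it satisfies $\varphi$.

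Let $M=\{0,1,2\}^Q$, with unit vectors $\mathbf e_q$. A colour consists of a mark $a$, a nonzero census $\mu$ permitted for $a$, and a bit saying whether it is a \emph{root colour}. Root colours must have $\mu=\mathbf e_{\iota(a)}$. The letter and the row sentence of a colour are those of its mark. Its demand is $0$ if it is a root colour, and $\mu$ otherwise. The weight it assigns to position $i$ is $\sum_q\mu(q)\,\mathbf e_{\delta_q(i)}$, truncated at $2$. The set $\mathcal G$ enforces the restriction on the numbers of marks, and requires exactly one vertex to have a root colour.

Truncation at $2$ respects sums and products. Hence a legal marking, together with its true censuses, is a solution. Conversely, take a solution. All weights of positions and all non-root demands are nonzero, so the vertex with a root colour is precisely the vertex that has no parent. By (S2) and induction from the root downwards, the component $\mu$ of each vertex is its true census. The marks therefore form a legal marking. \qed

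\section*{Proof of Lemma~\ref{lem:pump}}

The claim is that \emph{among infinitely many tagged accepting runs, one embeds into a later one in such a way that the inserted factors can be repeated simultaneously.}

A \emph{step} is a transition together with its tagged source and target configurations. Say that one step is below another if they use the same transition and, both at the source and at the target, the following holds: the counters and the tag of the first are at most those of the second, and $z$ is zero in both or in neither. By Dickson's lemma this is a well-quasi-order.

Cut each run into \emph{blocks} at all configurations with $z=0$. A zero test forms a block by itself. Apply Higman's lemma twice, first to blocks as sequences of steps and then to runs as sequences of blocks. We obtain a run $\rho$ whose blocks embed, in order, into distinct blocks of a later run $\rho'$. The first and last transitions occur nowhere else, so they are matched with each other. This gives the factorization in the lemma, and property~(a).

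Within a block, only the first step has $z=0$ at its source, and only the last has $z=0$ at its target. So an embedding of blocks matches first steps and matches last steps. Hence each $g_i$ either lies strictly inside a block and contains no zero test, or consists of whole blocks and has $z=0$ at both ends.

Let $x_i$ be the counter vector of $\rho$ between $\tau_{i-1}$ and $\tau_i$, and let $x_i+a_i$ be that of $\rho'$ just after $\tau_{i-1}$. Then $a_i\ge0$ and $a_1=0$. Put $a_{m+1}=0$. Since $\tau_i$ has the same effect in both runs, $g_i$ leads from $x_i+a_i$ to $x_i+a_{i+1}$ in $\rho'$.

We show by induction on $i$ that $\rho_N$ reaches $x_i+Na_i$ just after $\tau_{i-1}$. For $0\le j<N$, copy number $j+1$ of $g_i$ then starts from
\[
(x_i+a_i)+(N-1-j)\,a_i+j\,a_{i+1}.
\]
This is at least the vector from which $g_i$ starts in $\rho'$, so no counter becomes negative. If $g_i$ contains a zero test, then $a_i(z)=a_{i+1}(z)=0$, so the test still succeeds. After $N$ copies the vector is $x_i+Na_{i+1}$. Then $\tau_i$ can be taken: the vector is at least $x_i$, and if $\tau_i$ is a zero test then $x_i(z)=a_{i+1}(z)=0$. This completes the induction. The run ends in a final state with counter vector $Na_{m+1}=0$, which proves~(b). \qed

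\end{document}
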